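# Gibbs Sampling by Moment Annealing: Optimal Rates in Near-Linear Time for Smooth Non-Log-Concave Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of sampling from a density proportional to $e^f$ on $[0,1]^d$, and of estimating its log-partition function, when the derivatives of $f$ up to order $m$ are bounded by $B$. With $n$ deterministic evaluations of $f$, the best possible error is of order $Bn^{-m/d}$. Holzmüller and Bach asked whether a polynomial-time algorithm can approach this rate. We attain it in time $n\operatorname{polylog}(n)$, uniformly in $B$. The time to reach error $\epsilon$ is $(2md)^{O(d)}(1+B/\epsilon)^{d/m}$, up to a logarithmic factor whose exponent is an absolute constant. The method also gives exact samples.

The main step is a deterministic algorithm for polynomial potentials whose cost is polylogarithmic in the inverse temperature. It carries a finite vector of moments along a complex cooling schedule, and we prove that this process is stable using the Schwarz lemma of Hodge theory.

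## 1 Introduction

*Gibbs distributions*, with density proportional to $e^{f}$, arise as Bayesian posteriors, energy-based models and entropy-regularized policies. The two basic tasks are to draw samples and to compute the log-partition function $\log\int e^f$. Both are tractable when $f$ is concave. Without concavity, their worst-case cost is exponential in the dimension $d$.

Smoothness should reduce this cost. Suppose that the derivatives of $f$ up to order $m$ are bounded by $B$, which plays the role of an inverse temperature. Holzmüller and Bach (2025) showed that $n$ evaluations determine both answers to within $O(Bn^{-m/d})$, and that this is optimal for deterministic evaluation points. For $m\ge d$ and fixed $m,d$, constant accuracy thus needs only $O(B)$ evaluations. However, the guarantees of the efficient algorithms they analyzed need at least order $B^d$ operations.

For optimization, which is the zero-temperature limit, fast rates are attainable in polynomial time (Rudi et al., 2020). Holzmüller and Bach therefore asked:

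> *Can sampling and log-partition estimation achieve a rate close to $Bn^{-m/d}$ in time $O_{m,d}(n^{c})$, with $c$ independent of $m$ and $d$?*

We answer this question affirmatively. Our contributions are as follows.

- In Section 3, we compute $\log\int_{[0,1]^d}e^p$ to accuracy $\epsilon$, for any polynomial $p$ of degree $k$ and coefficient norm $\Lambda$, in $(2kd)^{O(d)}\log^{O(1)}(3+\Lambda/\epsilon)$ operations. No concavity or nondegeneracy is assumed.
- In Section 4, we use this algorithm for smooth potentials.
  - Both tasks are solved at the optimal rate $Bn^{-m/d}$ in time $O_{m,d}(n\log^{O(1)}n)$, at every temperature.
  - After about $B^{d/m}$ preprocessing operations, each *exact* sample takes polylogarithmic time and at most two evaluations of $f$ on average.
  - For analytic potentials in fixed dimension, the total cost is polylogarithmic in $B/\epsilon$.

### 1.1 Related Work

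**Sampling and partition functions.** The closest work is Holzmüller and Bach (2025), discussed in Section 2.2. Marteau-Ferey et al. (2022) sample from positive semidefinite models of the density, and Bach (2022) develops sum-of-squares relaxations of the log-partition function. He and Zhang (2025) and Cai and Scarlett (2024) study query complexity under other smoothness assumptions. Annealing is a standard way to estimate partition functions (Neal, 2001; Kolmogorov, 2018; Ge et al., 2020). Its guarantees rely on good samplers at the intermediate temperatures, which are unavailable here.

**Integration through differential equations.** The holonomic gradient method evaluates normalizing constants by solving differential equations in the parameters (Nakayama et al., 2011; Hayakawa and Takemura, 2016). Bostan et al. (2013) compute such equations for rational integrals in singly exponential time. Sertöz (2019) computes periods of hypersurfaces by deforming from the Fermat hypersurface, and Lauder (2004) uses a $p$-adic deformation of this kind to count points. We use the same deformation.

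For a *fixed* equation, numerical continuation takes time nearly linear in the number of digits (van der Hoeven, 1999). Lairez et al. (2019) use this to compute volumes. The constants in these bounds depend on the input polynomial, and hence on the temperature. We need a bound that is uniform in the input. To our knowledge, Theorem 2 is the first such bound that is both singly exponential in $d$ and polylogarithmic in the inverse temperature.

**Uniform estimates in algebraic geometry.** Binyamini et al. (2010) give uniform, doubly exponential bounds on the number of zeros of Abelian integrals. Binyamini and Novikov (2019) give uniform analytic parametrizations of semialgebraic sets in fixed dimension. Our stability proof uses the curvature of Hodge bundles instead (Griffiths and Schmid, 1969; Schmid, 1973; Simpson, 1990). All the Hodge theory we use is classical.

## 2 Formulation and Existing Approaches

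### 2.1 Formulation of the Two Tasks

For integers $m,d\ge1$, let $\mathcal F_{d,m,B}$ be the set of $f\in C^m([0,1]^d)$ with $\|\partial^\alpha f\|_\infty\le B$ for all $|\alpha|\le m$. Define

$$
L_f=\log\int_{[0,1]^d}e^{f(x)}dx,\qquad \mu_f=e^{f-L_f}.
$$

An algorithm evaluates $f$ at finitely many points. It returns a number $\hat L$ and a sampler with density $\hat\mu$. The errors are $|\hat L-L_f|$ and $\|\log(\hat\mu/\mu_f)\|_\infty$. The latter bounds the total variation distance and the KL divergence in both directions.

We charge unit cost for a real arithmetic operation, a comparison, an exponential, a logarithm, a uniform random draw and an evaluation of $f$.

**Notation.** For a polynomial $p$, $\|p\|_1$ is the sum of the moduli of its coefficients. A *form* is a homogeneous polynomial. The imaginary unit is $\mathrm i$. Other vector and matrix norms are Euclidean and operator norms. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

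### 2.2 The Limits of the Standard Methods

**Approximating the potential or the density.** A piecewise constant approximation of $f$ is easy to sample from, but has error $Bn^{-1/d}$. Approximating $e^f$ gives the right exponent in $n$, but its $m$-th derivatives introduce a factor $B^m$. A piecewise polynomial approximation of $f$ has the right error. However, it leaves an integral $\int e^p$ on each cell, where $p$ can still oscillate by a power of $B$.

**Annealing with particles.** Even quartic potentials can change abruptly with the temperature. Fix $d\ge2$, let $\delta$ be small, and take

$$
p(x)=-\beta|x|^2\big((x_1-1)^2+\delta\big).
$$

At $\beta=1/\delta$, the mode at the origin has probability of order $\delta^{(d-1)/2}$. At $\beta=d\log(1/\delta)/\delta$, it has almost all the mass. Detecting this mode early through samples takes a power of $1/\delta$ many samples. Recording its contribution to a moment takes only $O(d\log(1/\delta))$ digits. This suggests annealing accurate moments in place of particles.

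### 2.3 Preliminary

We use two approximation lemmas, proved in Appendix E.

**Lemma 1 (Local interpolation).** *Divide $[0,1]^d$ into $K^d$ equal cubes, called cells, and let $B_m=\max_{|\alpha|=m}\|\partial^\alpha f\|_\infty$. Using at most $m^d$ evaluations and $(2md)^{O(d)}$ operations per cell, one can construct $g$ with*

$$
\|f-g\|_\infty\le \frac{B_m}{m!}\Big(\frac{12d^2}{K}\Big)^m .
$$

*On each cell, rescaled to $[0,1]^d$, $g$ is a polynomial $p$ of degree less than $m$ with $\|p\|_1\le(11d)^m\|f\|_\infty$.*

**Lemma 2 (Rational approximation).** *Let $\xi\in(0,1/2)$. In $\log^{O(1)}(3/\xi)$ operations one can compute $O(\log^2(1/\xi))$ pairs $(c_j,r_j)\in\mathbb C\times(0,\infty)$, with $\sum_j|c_j|=O(1)$ and $r_j\le\xi^{-O(1)}$, such that*

$$
\Big|e^{-x}-\operatorname{Im}\sum_j\frac{c_j}{(1-\mathrm i)x+2\mathrm i r_j}\Big|\le\xi\qquad\text{for all }x\ge1 .
$$

## 3 Polynomial Potentials with Moment Annealing

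### 3.1 Setup

Fix even integers $D\ge\nu\ge4$. Let $y$ be uniform on the unit sphere $\mathbb S\subset\mathbb R^\nu$. In Appendix C.2, Lemma 2 and a change of variables reduce polynomial potentials to the following problem.

> Given a complex form $Q$ of degree $D$ with $\operatorname{Re}Q\ge1$ on $\mathbb S$, compute $\mathbb E[1/Q(y)]$ to within $\xi\in(0,1)$.

Set

$$
N=(\nu D)^\nu,\qquad \tau=\log(3+\|Q\|_1/\xi),\qquad W=\lceil 8N/\xi\rceil .
$$

Obtain $G$ by rounding each coefficient of $WQ$ to a nearest element of $\mathbb Z[\mathrm i]$. We follow the family

$$
F_z=F_0+zG,\qquad F_0=y_1^D+\dots+y_\nu^D .
$$

**Moments.** A form $A$ of degree $sD-\nu$, with $s\ge1$, has *level* $s$. When $F_z$ has no zero on $\mathbb S$, define

$$
\mathcal I_z(A)=(s-1)!\;\mathbb E\big[A(y)/F_z(y)^s\big],
$$

and extend linearly across levels. If $\operatorname{Re}F_z>0$ on $\mathbb S$, polar coordinates give $\mathcal I_z(A)=\frac{D}{|\mathbb S|}\int_{\mathbb R^\nu}Ae^{-F_z}$. These are therefore Gibbs moments, with $z$ as the inverse temperature. At $z=0$ the integral factorizes:

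$$
\mathcal I_0(y^\alpha)=\frac{D}{|\mathbb S|}\prod_{l=1}^\nu\frac2D\,\Gamma\Big(\frac{\alpha_l+1}{D}\Big)\mathbf 1\{\alpha_l\text{ is even}\}.\tag{1}
$$

For every form $V$ of degree $sD-\nu+1$, we also have

$$
\frac{d}{dz}\mathcal I_z(A)=-\mathcal I_z(GA),\qquad \mathcal I_z(V\partial_lF_z)=\mathcal I_z(\partial_lV).\tag{2}
$$

For the second identity, apply the divergence theorem to $\partial_l(V/F_z^s)$ on $\{1\le|y|\le2\}$. The boundary terms cancel because $V/F_z^s$ is homogeneous of degree $1-\nu$. Hence $\mathbb E\,\partial_l(V/F_z^s)=0$.

**Closing the equations.** We use the classical reduction of Griffiths (1969). Let $\mathcal M$ be the set of monomials of levels $1,\dots,\nu$, so $|\mathcal M|\le N$. Let $\mathcal B\subset\mathcal M$ consist of those whose exponents are all at most $D-2$. It contains every monomial of level $1$ and none of level $\nu$. We identify monomials with their exponent vectors.

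For $\alpha\in\mathcal B$, put $R_\alpha=y^\alpha$. For $\alpha\in\mathcal M\setminus\mathcal B$, take the first $l$ with $\alpha_l\ge D-1$ and put

$$
R_\alpha=V\partial_lF_z-\partial_lV,\qquad V=y^\alpha/y_l^{D-1}.
$$

Let $T(z)$ be the square matrix whose columns are the coefficient vectors of the $R_\alpha$. It is affine in $z$ and block triangular with respect to levels. At $z=0$, its diagonal blocks are diagonal matrices with entries $1$ or $D$. Thus

$$
\Delta(z)=\det T(z)
$$

has coefficients in $\mathbb Z[\mathrm i]$, degree at most $N$, and $\Delta(0)\neq0$.

For $\alpha,\beta\in\mathcal B$, let $C_{\alpha\beta}(z)$ be coordinate $\beta$ of $T(z)^{-1}(-Gy^\alpha)$. By (2), $\mathcal I_z(R_\beta)=0$ for $\beta\notin\mathcal B$. So, wherever $\Delta(z)\ne0$, the vector $u(z)=(\mathcal I_z(y^\alpha))_{\alpha\in\mathcal B}$ satisfies

$$
u'(z)=C(z)u(z).\tag{3}
$$

### 3.2 Algorithms

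Let $\Phi(z,z_*)$ be the matrix solution of (3) with $\Phi(z_*,z_*)=I$. Its first $\ell$ Taylor coefficients at $z_*$ cost $O(N^3\ell^2)$ operations. Indeed, $T(z)^{-1}$ expands as a geometric series, and the Taylor coefficients satisfy $(a+1)\Phi_{a+1}=\sum_{b\le a}C_b\Phi_{a-b}$.

The cooling schedule must avoid the zeros of $\Delta$. We try $2N+1$ rays in the complex plane, most of which do so, and take a median. Let $H$ be the integer bound on the coefficients of $\Delta$ obtained by expanding the determinant. It satisfies $\log H\le (N\tau)^{O(1)}$. Write $|y|^{D-\nu}=\sum_\alpha\rho_\alpha y^\alpha$, a form of level $1$.

**Algorithm 1 (Moment annealing).**

1. Set $\kappa=1/(8N)$. Let $J$ be the least integer with $(1+\kappa/6)^{J-1}\ge6(1+H)$. Set $\ell=\lceil(N\tau)^c\rceil$ for a sufficiently large absolute constant $c$.
2. Use (1) to compute $\hat u_0$ with $\|\hat u_0-u(0)\|\le2^{-\ell}$.
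3. For each direction $\zeta=1+\mathrm ia/(2N)$, $a=0,\dots,2N$:
   - Set $z_0=0$ and $z_j=(1+\kappa/6)^{j-J}\zeta$ for $1\le j\le J$.
   - For $j=0,\dots,J-1$, set $\hat u_{j+1}=\hat\Phi_j\hat u_j$. Here $\hat\Phi_j$ is the degree-$\ell$ Taylor polynomial of $\Phi(\cdot,z_j)$ at $z_j$, evaluated at $z_{j+1}$.
   - Record $\zeta W\sum_\alpha\rho_\alpha\hat u_{J,\alpha}$. If some $T(z_j)$ was singular, record $0$.
4. Return the number whose real and imaginary parts are the medians of those of the records.

### 3.3 Main Results: Annealing the Moments Is Stable

The difficulty is that truncation errors excite all solutions of (3), including those that are not moments of any measure on $\mathbb S$. Cramer's rule only bounds $\|C(z)\|$ by $\exp((N\tau)^{O(1)})$. Grönwall's inequality then allows a doubly exponential amplification, which would require exponentially many digits. The next lemma removes one exponential.

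**Lemma 3 (Stability).** *Let $z_*\in\mathbb Q(\mathrm i)$ with $|z_*|\le2$, and let $0<R\le1$. Suppose that $\Delta$ has no zero in $\{|z-z_*|<R\}$. Let $b\ge\tau$ bound both $\log(1/R)$ and the bit length of $z_*$. Then*

$$
\log\|\Phi(z,z_*)\|\le(Nb)^{O(1)}\qquad\text{for }|z-z_*|\le R/2 .
$$

The proof, in Appendix B, introduces a norm depending on $z$ in which solutions change slowly. It then compares this norm with the coordinate norm. The large conversion factor is paid only at the two ends of a step, so it is never exponentiated.

**Theorem 1.** *Algorithm 1 returns $\mathbb E[1/Q(y)]$ to within $\xi$ in $(N\tau)^{O(1)}$ operations.*

**Theorem 2.** *Let $p$ be a real polynomial in $d$ variables of degree at most $k$, where $k\ge1$, with $\|p\|_1\le\Lambda$. For every $\epsilon>0$, a deterministic algorithm computes $L_p$ to within $\epsilon$ in*

$$
(2kd)^{O(d)}\log^{O(1)}(3+\Lambda/\epsilon)
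$$

*operations.*

Both theorems are proved in Appendix C.

**Comparison with optimization.** Maximizing $p$ by bisection with the decision procedure of Renegar (1992) has a bound of the same form. Some exponential dependence on $d$ is unavoidable under the exponential time hypothesis, because quadratic potentials with $\Lambda=\operatorname{poly}(d)$ encode Max-Cut.

**Size of the numbers.** Algorithm 1 does not exploit unit-cost arithmetic on very long numbers. Once $G$ and a dyadic $\hat u_0$ are formed, it works in $\mathbb Q(\mathrm i)$ with numbers of $(N\tau)^{O(1)}$ bits.

## 4 Smooth Potentials with Local Interpolation

### 4.1 Setup and Algorithms

Let $f\in\mathcal F_{d,m,B}$ and $\epsilon>0$. Theorem 2 gives the mass of any box inside a cell to a prescribed *relative* accuracy. This lets us sample by repeated halving.

**Algorithm 2 (Interpolate and subdivide).**

1. Build $g$ from Lemma 1 with $K=\lceil12d^2(5B/\epsilon)^{1/m}\rceil$. Set $\Lambda=(11d)^mB$ and $h=d\lceil\log_2(2+5m\Lambda/\epsilon)\rceil$.
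2. For a box $E$ inside a cell, let $\hat Z(E)$ be the estimate of $\int_Ee^g$ given by Theorem 2, with error at most $\epsilon/(5(h+1))$ in the logarithm.
3. Compute $\hat Z(E)$ for all cells, store their prefix sums, and return $\hat L=\log\sum_E\hat Z(E)$.
4. To sample, choose a cell with probability proportional to $\hat Z$. Then halve the current box $h$ times, cycling through the coordinates. Each time, choose a half with probability proportional to $\hat Z$. Return a uniform point $x$ of the last box.

The sampler also knows its density $\hat\mu(x)$ exactly. It is the product of the probabilities of the choices, divided by the volume of the last box.

### 4.2 Main Results: The Optimal Rate Takes Near-Linear Time

**Theorem 3.** *Let $\chi=3+B/\epsilon$. For every $f\in\mathcal F_{d,m,B}$, Algorithm 2 evaluates $f$ at no more than $(mK)^d$ fixed points and guarantees*

$$
|\hat L-L_f|\le\epsilon,\qquad\|\log(\hat\mu/\mu_f)\|_\infty\le\epsilon .
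$$

*Steps 1–3 are deterministic and take $(2md)^{O(d)}\chi^{d/m}\log^{O(1)}\chi$ operations. Each sample takes $(2md)^{O(d)}\log^{O(1)}\chi$ operations and no further evaluations.*

**Corollary 1.** *The following hold for all $m,d\ge1$, $B>0$ and $n\ge2$.*

1. ***Optimal rate.*** *With $n$ evaluations and $O_{m,d}(n\log^{O(1)}n)$ operations, both errors are $O_{m,d}(Bn^{-m/d})$.*
2. ***Exact sampling.*** *After $(2md)^{O(d)}(1+B)^{d/m}\log^{O(1)}(3+B)$ operations, one can draw independent exact samples from $\mu_f$. In expectation, each takes at most two evaluations and $(2md)^{O(d)}\log^{O(1)}(3+B)$ operations.*
3. ***Randomized estimation.*** *There is $c_{m,d}>0$ such that, if $Bn^{-m/d}\le c_{m,d}$, then $2n$ evaluations and $O_{m,d}(n\log^{O(1)}n)$ operations estimate $L_f$ with expected error $O_{m,d}(Bn^{-m/d-1/2})$.*
4. ***Analytic potentials.*** *Suppose that $\|\partial^\alpha f\|_\infty\le BR^{|\alpha|}|\alpha|!$ for all $\alpha$, where $R\ge1$. Then both errors can be made at most $\epsilon$ in $(2dR\log\chi)^{O(d)}$ operations.*

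The proofs are in Appendix D.

**Optimality.** Part 1 answers the question in the introduction, with any exponent $c>1$. Its error matches the lower bound of Holzmüller and Bach (2025) for deterministic evaluation points. Its running time is therefore optimal among such algorithms, up to logarithmic factors. The preprocessing in Part 2 is optimal up to logarithms even among randomized algorithms. Appendix D.3 recalls both lower bounds. Part 3 makes efficient the importance sampling estimator that Holzmüller and Bach analyzed without computational constraints.

**Dependence on the temperature.** For $m\ge d$, the time to draw an exact sample is nearly linear in $B$, compared with $B^d$ for a grid. For $m=d$, the constant in front is $(2d)^{O(d)}$. The new bound is thus smaller as soon as $d\ge2$ and $B$ exceeds a fixed polynomial in $d$.

## 5 Conclusion

For smooth potentials, the information-theoretic rate for sampling and log-partition estimation is attainable in near-linear time at every temperature. The reason is that the Gibbs moments of a polynomial obey a finite linear system, which can be followed to low temperature with only polylogarithmically many digits.

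The absolute constants in our exponents are large, and we make no claim that the algorithm is practical. It would be useful to know whether a smaller moment system, formed directly on the cube, is equally stable.

## A Background and Organization of the Appendix

This appendix states the classical results that we use. Appendix B proves the stability lemma, Appendices C and D prove the main theorems, and Appendix E proves the approximation lemmas.

Call a form $F$ of degree $D$ *smooth* if $\nabla F\ne0$ on $\mathbb C^\nu\setminus\{0\}$. It then defines a projective manifold $X_F$ of complex dimension $w=\nu-2$. Let $\mathcal H_F$ be the primitive part of $H^w(X_F,\mathbb C)$, with pairing $\langle v,v'\rangle=\int_{X_F}v\wedge v'$. In terms of the Hodge decomposition, the *Hodge norm* is

$$
\|v\|_F^2=\sum_{a=0}^w\big|\langle v^{a,w-a},\overline{v^{a,w-a}}\rangle\big| .
$$

By the Hodge–Riemann relations, this is a Hermitian norm and $|\langle v,v'\rangle|\le\|v\|_F\|v'\|_F$.

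Let $\Omega=\sum_l(-1)^{l-1}y_l\,dy_1\wedge\dots\wedge\widehat{dy_l}\wedge\dots\wedge dy_\nu$. For $A$ of level $s$, define the residue class

$$
\omega_F(A)=(s-1)!\operatorname{Res}(A\Omega/F^s)\in\mathcal H_F .
$$

Finally, let $\mathfrak J_F$ be the ideal generated by the partial derivatives of $F$. Facts 1–3 concern smooth $F$.

**Fact 1 (Macaulay duality; Carlson and Griffiths, 1980; Voisin, 2003, Chapter 6).** The graded ring $\mathbb C[y]/\mathfrak J_F$ has Hilbert series $(1+x+\dots+x^{D-2})^\nu$. Its part of degree $\nu(D-2)$ is spanned by the Hessian determinant of $F$. Let $\operatorname{res}_F$ be the linear functional on this part that sends the Hessian determinant to $(D-1)^\nu$. Then $(A,A')\mapsto\operatorname{res}_F(AA')$ is a perfect pairing between parts whose degrees sum to $\nu(D-2)$.

**Fact 2 (Griffiths, 1969; Voisin, 2003, Chapter 6).**

- We have $\dim\mathcal H_F=|\mathcal B|\le N$ and $\omega_F(V\partial_lF)=\omega_F(\partial_lV)$.
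- If $A$ has level $1$, then $\omega_F(A)$ is the class of a holomorphic $w$-form, the Poincaré residue.
- Let $G'$ be a form of degree $D$ such that $F+zG'$ is smooth for all $z$ in a disc. Parallel transport identifies the spaces $\mathcal H_{F+zG'}$. Under this identification, $z\mapsto\omega_{F+zG'}(A)$ is holomorphic, with derivative $-\omega_{F+zG'}(G'A)$.

**Fact 3 (Carlson and Griffiths, 1980).** Let $A,A'$ have levels $s,s'$. If $s+s'<\nu$, then $\langle\omega_F(A),\omega_F(A')\rangle=0$. If $s+s'=\nu$, then

$$
\langle\omega_F(A),\omega_F(A')\rangle=c_s\operatorname{res}_F(AA'),
$$

where $c_s$ depends only on $s,\nu,D$ and $|c_s|=D(2\pi)^w$. We use only $\log(1/|c_s|)\le N^{O(1)}$, so normalization conventions do not matter.

**Fact 4 (Curvature of Hodge bundles; Schmid, 1973, Section 7; Simpson, 1990, Section 2).** For a family as in Fact 2, the flat connection is $\nabla_h+\Theta\,dz+\Theta^*d\bar z$. Here $\nabla_h$ preserves the Hodge norm, and $\Theta$ maps type $(a,w-a)$ to type $(a-1,w-a+1)$. Wherever $\Theta\ne0$, its Hilbert–Schmidt norm satisfies

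$$
\partial_z\partial_{\bar z}\log|\Theta|^2\ge|[\Theta,\Theta^*]|^2/|\Theta|^2 .
$$

**Fact 5 (Ahlfors, 1938).** Let $\phi\ge0$ be smooth on the unit disc and let $c>0$. If $\partial_z\partial_{\bar z}\log\phi\ge c\phi$ wherever $\phi>0$, then $\phi(z)\le2/\big(c(1-|z|^2)^2\big)$.

## B Proof of Stability

### B.1 Two Estimates for the Hodge Norm

The first estimate is classical; see also Sabbah and Schnell (2022). We derive it to make the dependence on $N$ explicit.

**Lemma 4.** *Suppose that $F+zG'$ is smooth for $|z|<R$. For every class $v$ and every $|z|\le R/2$,*

$$
\|v\|_F\le e^{2\nu\sqrt N}\|v\|_{F+zG'} .
$$

*Proof.* Rescale so that $R=1$. Let $Y$ act as multiplication by $a$ on type $(a,w-a)$. Then $[Y,\Theta]=-\Theta$ and $|Y|\le\nu\sqrt N$. Hence

$$
|\Theta|^2=|\operatorname{tr}(Y[\Theta,\Theta^*])|\le\nu\sqrt N\,|[\Theta,\Theta^*]| .
$$

Fact 4 gives $\partial_z\partial_{\bar z}\log|\Theta|^2\ge|\Theta|^2/(\nu^2N)$. Fact 5 then gives $|\Theta|\le\nu\sqrt{2N}/(1-|z|^2)$.

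A fixed class $v\ne0$ is flat, so $\nabla_hv=-(\Theta\,dz+\Theta^*d\bar z)v$. Therefore $|d\log\|v\||\le2|\Theta||dz|$. Integrate along a radius and use $2\sqrt2\operatorname{artanh}(1/2)<2$. ∎

**Lemma 5.** *Suppose that $|\nabla F|\ge\gamma>0$ on the unit sphere of $\mathbb C^\nu$. Every monomial $A$ of level $s\le\nu$ satisfies*

$$
\|\omega_F(A)\|_F\le e^{2\nu\sqrt N}\,\frac{48\sqrt D}{\gamma}\Big(\frac{4\nu D}{\gamma}\Big)^{s-1}.
$$

*Proof.* First let $A_0$ be a monomial of level $1$. Take a unit vector $y$ with $F(y)=0$. By Euler's identity, there are unitary coordinates in which $y=(0,\dots,0,1)$ and only $\partial_1F(y)$ is nonzero. In the chart $y_\nu=1$, the residue at this point is, up to a factor of modulus one,

$$
A_0\,dy_2\wedge\dots\wedge dy_{\nu-1}/\partial_1F .
$$

Normalize the Fubini–Study metric to be Euclidean at the origin of the chart. Since $|A_0(y)|\le1$, the density of $|\omega\wedge\bar\omega|$ is at most $2^w/\gamma^2$. By Wirtinger's theorem, $X_F$ has volume $D\pi^w/w!$. Hence

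$$
\|\omega_F(A_0)\|_F\le\frac1\gamma\sqrt{\frac{D(2\pi)^w}{w!}}\le\frac{24\sqrt D}{\gamma}.\tag{4}
$$

In general, factor $A=A_0V_1\cdots V_{s-1}$, where each $V_j$ is a monomial of degree $D$. For signs $\sigma_j$, put $V_\sigma=\sum_j\sigma_jV_j$. On the complex unit sphere, $|\nabla V_\sigma|\le\nu D$. So $|\nabla(F+tV_\sigma)|\ge\gamma/2$ there whenever $|t|<\gamma/(2\nu D)$.

By (4) and Lemma 4,

$$
\|\omega_{F+tV_\sigma}(A_0)\|_F\le e^{2\nu\sqrt N}\,48\sqrt D/\gamma\qquad\text{for }|t|\le\gamma/(4\nu D).
$$

By Fact 2, the Taylor coefficient of order $s-1$ of this function of $t$ is $\pm\omega_F(A_0V_\sigma^{s-1})/(s-1)!$. Cauchy's estimate bounds its norm by the quantity in the lemma. Finally, $V_1\cdots V_{s-1}$ is the average over all signs of $(\prod_j\sigma_j)V_\sigma^{s-1}/(s-1)!$. ∎

### B.2 Proof of Lemma 3

Write $\mathsf{poly}$ for any quantity bounded by $(Nb)^{O(1)}$. Note that $\log\|G\|_1\le\mathsf{poly}$.

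**Step 1: the forms are smooth.** Suppose that $\Delta(z)\ne0$. Then every diagonal block of $T(z)$ is invertible. The block of level $\nu$ expresses each power $y_j^{\nu D-\nu}$ as

$$
y_j^{\nu D-\nu}=\sum_lV_{jl}\,\partial_lF_z .\tag{5}
$$

Hence $F_z$ is smooth. The block of level $s$ shows that the level-$s$ elements of $\mathcal B$ span the corresponding part of $\mathbb C[y]/\mathfrak J_{F_z}$. By the Hilbert series in Fact 1, they form a basis of it.

Now let $|z-z_*|\le R/2$. The leading coefficient of $\Delta$ has modulus at least $1$, and every zero is at distance at least $R/2$ from $z$. So $|\Delta(z)|\ge(R/2)^N$, and Cramer's rule gives $\|T(z)^{-1}\|\le e^{\mathsf{poly}}$. The same bound holds for the inverses of the diagonal blocks, so $\|V_{jl}\|_1\le e^{\mathsf{poly}}$.

Every complex unit vector has a coordinate of modulus at least $\nu^{-1/2}$. Thus (5) gives $|\nabla F_z|\ge e^{-\mathsf{poly}}$ on the complex unit sphere.

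**Step 2: a formula for $\Phi$.** Put $\omega_\alpha(z)=\omega_{F_z}(y^\alpha)$ for $\alpha\in\mathcal B$, viewed in the fixed space $\mathcal H_{F_{z_*}}$. By Fact 2, these classes obey both identities in (2). They therefore satisfy $\omega_\alpha'=\sum_\beta C_{\alpha\beta}\omega_\beta$. Define

$$
M(z)_{\alpha\beta}=\langle\omega_\alpha(z),\omega_\beta(z_*)\rangle .
$$

Then $M'=CM$, so

$$
M(z)=\Phi(z,z_*)M(z_*).\tag{6}
$$

For $|z-z_*|\le R/2$, Step 1 and Lemma 5 give $\|\omega_\alpha(z)\|_{F_z}\le e^{\mathsf{poly}}$. By Lemma 4, the same holds in the norm $\|\cdot\|_{F_{z_*}}$. Consequently,

$$
\|M(z)\|\le e^{\mathsf{poly}}.\tag{7}
$$

**Step 3: the inverse of $M(z_*)$.** Group the rows and columns by level. By Fact 3, block $(s,s')$ vanishes when $s+s'<\nu$. Block $(s,\nu-s)$ equals $c_s$ times the matrix $(\operatorname{res}_{F_{z_*}}(y^{\alpha+\beta}))$. This matrix is square and invertible by Step 1 and Fact 1. Up to sign, $\det M(z_*)$ is the product of the determinants of these antidiagonal blocks.

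The values of $\operatorname{res}_{F_{z_*}}$ on monomials are the unique solution of a linear system: the functional vanishes on $\mathfrak J_{F_{z_*}}$ and has a prescribed value on the Hessian determinant. This system has at most $N$ unknowns, and its coefficients lie in $\mathbb Q(\mathrm i)$ and have $\mathsf{poly}$ bits. By Cramer's rule, the values have a common denominator $a\in\mathbb Z[\mathrm i]$ with $1\le|a|\le e^{\mathsf{poly}}$.

A nonzero determinant of size at most $N$ formed from these values has modulus at least $|a|^{-N}$. Hence $|\det M(z_*)|\ge e^{-\mathsf{poly}}$. Together with (7), this gives $\|M(z_*)^{-1}\|\le e^{\mathsf{poly}}$. The lemma now follows from (6) and (7). ∎

## C Proofs for Polynomial Potentials

### C.1 Proof of Theorem 1

**The target.** On $\mathbb S$ we have $|G/W-Q|\le N/W$ and $0<F_0\le1$. In particular $\operatorname{Re}G>0$. For $\operatorname{Re}z>0$, it follows that $\operatorname{Re}(G+F_0/z)>0$. So $F_z$ has no zero on $\mathbb S$ for any $z$ on the segment $[0,\zeta]$, and $u$ is holomorphic near that segment. At its end,

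$$
\zeta W\sum_\alpha\rho_\alpha u_\alpha(\zeta)=\mathbb E\Big[\frac1{G/W+F_0/(\zeta W)}\Big].
$$

The denominator differs from $Q$ by at most $2N/W\le\xi/4$. Since $|Q|\ge1$, this expectation is within $\xi/3$ of $\mathbb E[1/Q]$.

**Most directions are good.** Call $\zeta$ *good* if the cone $\{r(\zeta+v):r>0,\ |v|<\kappa\}$ contains no zero of $\Delta$. The slope of any point in this cone differs from that of $\zeta$ by less than $\sqrt2\kappa/(1-\kappa)<1/(4N)$. The $2N+1$ cones are therefore disjoint. As $\Delta$ has at most $N$ zeros, at least $N+1$ directions are good.

**Error along a good direction.** Put $R_0=1/(1+H)$ and $R_j=\kappa(1+\kappa/6)^{j-J}$ for $j\ge1$. The open disc of radius $R_j$ around $z_j$ contains no zero of $\Delta$. For $j=0$, this is Cauchy's root bound together with $|\Delta(0)|\ge1$. For $j\ge1$, the disc lies in the cone. Since $|\zeta|\le\sqrt2$, the choice of nodes gives $|z_{j+1}-z_j|\le R_j/4$.

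The quantities $J$, $\log(1/R_j)$ and the bit lengths of the $z_j$ are all at most $(N\tau)^{O(1)}$. None depends on $\ell$. By Lemma 3 and (1), there is $U\ge1$, with $\log U\le(N\tau)^{O(1)}$, that bounds $\|u(0)\|$ and each $\|\Phi(z,z_j)\|$ for $|z-z_j|\le R_j/2$. Cauchy's estimate gives

$$
\|\hat\Phi_j-\Phi(z_{j+1},z_j)\|\le U2^{-\ell}.
$$

Let $e_j=\|\hat u_j-u(z_j)\|$. Since $\|u(z_j)\|\le U^{j+1}$,

$$
e_{j+1}\le2Ue_j+2^{-\ell}U^{j+2}.
$$

By induction, $e_J\le2^{-\ell}(3U)^{J+1}$. For a large enough absolute constant $c$, this changes the record by at most $\xi/3$.

Every good record is thus within $2\xi/3$ of $\mathbb E[1/Q]$. Good records form a majority, so each median has error at most $2\xi/3$. The output has error at most $2\sqrt2\,\xi/3<\xi$.

**Cost.** There are $(2N+1)J$ steps, each costing $O(N^3\ell^2)$. Rounding is done by bisection. The values of $\pi$ and $\Gamma$ in (1) can be computed in time polynomial in the number of digits (Brent and Zimmermann, 2010). The total is $(N\tau)^{O(1)}$. ∎

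### C.2 Proof of Theorem 2

Let $p^*$ be the maximum of $p$ on the cube, and let $\lambda=1+d\log(1+k\Lambda)$. The polynomial is $k\Lambda$-Lipschitz in the sup norm. Integrating over a cube of side $1/(1+k\Lambda)$ that contains a maximizer gives

$$
p^*-\lambda\le L_p\le p^* .\tag{8}
$$

Renegar (1992, Theorem 1.1) decides whether $r$ polynomial inequalities of degree at most $k$ in $d$ real variables have a solution in $(2rk)^{O(d)}$ operations. Bisection therefore finds $p^*$ to within $\delta$ in $(2kd)^{O(d)}\log(3+\Lambda/\delta)$ operations.

**Extreme temperatures.** If $\epsilon\ge2\lambda$, return $p^*$ to within $\epsilon/2$, which suffices by (8). If $\epsilon\ge\Lambda^2$, return $\int p$. This suffices because $0\le L_p-\int p\le\Lambda^2/2$ by Hoeffding's lemma.

In the remaining case,

$$
1/\epsilon<(\Lambda/\epsilon)^2,\qquad \Lambda<2(\Lambda/\epsilon)\big(1+d\sqrt{k\Lambda}\big),
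$$

where we used $\log(1+x)\le\sqrt x$. So $\log(3+\Lambda)$ and $\log(3+1/\epsilon)$ are both $O(\log(kd(3+\Lambda/\epsilon)))$.

Find $v\in[p^*+1,p^*+2]$ and put $q=v-p$. Then $q\ge1$ on the cube, and $Z=\int e^{-q}\ge e^{-2-\lambda}$. Since $L_p=v+\log Z$, it suffices to compute $Z$ to within $O(\xi)$. Here $\xi=c'\min(\epsilon,1)e^{-2-\lambda}$, and $c'$ is a small absolute constant.

**From the cube to the sphere.** Take $\nu=2d+2$ and $D=2\max(k,d+1)$. The vector $(y_{2l-1}^2+y_{2l}^2)_{l\le d+1}$ is uniform on the standard simplex, being a normalized vector of independent exponential variables. For a permutation $\sigma$, set

$$
x_{\sigma(l)}=y_1^2+\dots+y_{2l}^2,\qquad l=1,\dots,d .
$$

Then $x$ is uniform on $\{0\le x_{\sigma(1)}\le\dots\le x_{\sigma(d)}\le1\}$.

Substitute this into $q$, and multiply each term by a power of $|y|^2$ to obtain a form $q_\sigma$ of degree $D$. We have $q_\sigma\ge1$ on $\mathbb S$, $\|q_\sigma\|_1\le(2\Lambda+2)\nu^{D/2}$, and

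$$
Z=\frac1{d!}\sum_\sigma\mathbb E\,e^{-q_\sigma(y)} .
$$

**From the exponential to reciprocals.** With the pairs of Lemma 2, put $Q_{\sigma j}=(1-\mathrm i)q_\sigma+2\mathrm ir_j|y|^D$. This form has real part $q_\sigma\ge1$ on $\mathbb S$, and

$$
\Big|\mathbb E\,e^{-q_\sigma}-\operatorname{Im}\sum_jc_j\,\mathbb E[1/Q_{\sigma j}]\Big|\le\xi .
$$

Compute each $\mathbb E[1/Q_{\sigma j}]$ to within $\xi$ by Theorem 1. Since $\sum_j|c_j|=O(1)$, this gives $Z$ to within $O(\xi)$. There are $O(d!\log^2(1/\xi))$ calls. Each has $N\le(2kd)^{O(d)}$ and $\tau\le(2kd)^{O(1)}\log(3+\Lambda/\epsilon)$, which proves the stated cost. ∎

## D Proofs for Smooth Potentials

### D.1 Proof of Theorem 3

Rescaling a sub-box of $[0,1]^d$ to the unit cube replaces each $x_l$ by $a_l+b_lx_l$, with $a_l,b_l\ge0$ and $a_l+b_l\le1$. This does not increase $\|\cdot\|_1$. So every call to Theorem 2 has degree at most $m$ and coefficient norm at most $\Lambda$. It costs $(2md)^{O(d)}\log^{O(1)}\chi$.

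Preprocessing makes $K^d\le(65d^2)^d\chi^{d/m}$ calls. A sample needs one binary search and $2h$ calls. This proves the cost bounds.

Lemma 1 gives $\|f-g\|_\infty\le\epsilon/5$. Hence $|L_f-L_g|\le\epsilon/5$ and $\|\log(\mu_g/\mu_f)\|_\infty\le2\epsilon/5$. Also $|\hat L-L_g|\le\epsilon/5$, which proves the first guarantee.

The sampler makes $h+1$ choices. The logarithm of the probability of each is within $2\epsilon/(5(h+1))$ of its value under $\mu_g$. On the last box, $g$ oscillates by at most $m\Lambda2^{-h/d}\le\epsilon/5$. Thus $\|\log(\hat\mu/\mu_g)\|_\infty\le3\epsilon/5$, and the second guarantee follows. ∎

### D.2 Proof of Corollary 1

**Part 1.** If $n\ge m^d$, take $K=\lfloor n^{1/d}/m\rfloor$ and apply Theorem 3 with

$$
\epsilon=5B(12d^2/K)^m\le5(24md^2)^mBn^{-m/d}.
$$

Then $\chi^{d/m}=O_{m,d}(n)$, independently of $B$. If $n<m^d$, return $0$ and the uniform density. Both errors are then at most $2B=O_{m,d}(Bn^{-m/d})$.

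**Part 2.** Take $\epsilon=1/5$. Draw $x\sim\hat\mu$ and accept it with probability $e^{f(x)-\hat L-2\epsilon}/\hat\mu(x)$, which is at most $1$ by Theorem 3. An accepted point has density exactly $\mu_f$. The overall acceptance probability is $e^{L_f-\hat L-2\epsilon}\ge e^{-3/5}>1/2$.

**Part 3.** Choose $c_{m,d}$ so that Part 1 has error $\epsilon\le1$. Draw $n$ points from $\hat\mu$ and return the logarithm of the average of $e^f/\hat\mu$. After division by $e^{L_f}$, these weights have mean $1$ and lie in $[e^{-\epsilon},e^\epsilon]$. The logarithm is $e^\epsilon$-Lipschitz on that interval. The expected error is therefore at most $e^\epsilon\sinh(\epsilon)/\sqrt n\le4\epsilon/\sqrt n$.

**Part 4.** Run Algorithm 2 with $m=\lceil\log_2(2+5B/\epsilon)\rceil$ and with $K$ replaced by $\lceil24d^2R\rceil$. Lemma 1 gives $\|f-g\|_\infty\le B2^{-m}\le\epsilon/5$. The rest of the proof of Theorem 3 is unchanged. ∎

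### D.3 The Lower Bounds

These bump arguments follow Holzmüller and Bach (2025). Fix a smooth function with values in $[0,1]$, supported inside the unit cube and equal to $1$ on $[1/4,3/4]^d$. Copies of height $\delta=c'_{m,d}BK^{-m}$, placed in any of the $K^d$ cells, define a function in $\mathcal F_{d,m,B}$.

For an algorithm with $n$ deterministic evaluations, take $K=\lceil(2n)^{1/d}\rceil$ and run it on the zero function. Let $f$ have a bump in every cell whose interior it does not query. It cannot distinguish $f$ from $0$. However, $L_f\ge\int f\ge2^{-d-1}\delta$ and $\|\log(\mu_f/\mu_0)\|_\infty\ge\delta/2$. Both worst-case errors are therefore $\Omega_{m,d}(Bn^{-m/d})$.

For an exact sampler with $n$ expected evaluations and large $B$, take $K=\Theta_{m,d}((B/\log B)^{1/m})$ with $e^\delta\ge(2K)^d$. On the zero function, the interior of some cell contains a query or the output with probability at most $(n+1)/K^d$. If that cell carries the only bump, the output still lies there with at most this probability. Its true mass is at least $1/2$, so $n+1\ge K^d/2=\Omega_{m,d}((B/\log B)^{d/m})$.

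## E Technical Lemma Proofs

**Proof of Lemma 1.** Rescale a cell to $[0,1]^d$. Let $\mathsf D^\alpha$ be the mixed forward difference with step $1/m$, and use Newton's formula

$$
(\Pi f)(x)=\sum_{|\alpha|<m}\mathsf D^\alpha f(0)\prod_{l=1}^d\binom{mx_l}{\alpha_l}.
$$

It uses at most $m^d$ values and reproduces polynomials of degree less than $m$. We have $|\mathsf D^\alpha f(0)|\le2^m\|f\|_\infty$. The coefficient norms of the products sum to

$$
\sum_{|\alpha|<m}\prod_l\binom{m+\alpha_l-1}{\alpha_l}=\binom{dm+m-1}{m-1}\le(2ed)^m .
$$

Hence $\|\Pi f\|_\infty\le\|\Pi f\|_1\le(11d)^m\|f\|_\infty$.

The Taylor polynomial of degree $m-1$ approximates $f$ on the cell to within $B_m(d/K)^m/m!$. Since $\Pi$ reproduces it, the interpolation error is at most $1+(11d)^m\le(12d)^m$ times this amount. ∎

**Proof of Lemma 2.** Integrate $e^t/(x+t)$ along the two rays from the origin with directions $-1\pm\mathrm i$. The residue theorem and conjugate symmetry give

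$$
e^{-x}=\frac1\pi\operatorname{Im}\int_{\mathbb R}\varphi(v)\,dv,\qquad\varphi(v)=\frac{te^t}{x+t},\quad t=(-1+\mathrm i)e^v .
$$

For $|\operatorname{Im}v|\le\pi/8$, we have $\arg t\in[5\pi/8,7\pi/8]$. Thus $|x+t|\ge1/3$ and $\operatorname{Re}t\le-|t|/3$. So $\varphi$ is analytic in this strip and satisfies $|\varphi|\le3|t|e^{-|t|/3}$. Its absolute integral along each horizontal line is at most $9$.

By Trefethen and Weideman (2014, Theorem 5.1), the trapezoidal rule with step $\eta$ has error at most $18/(e^{\pi^2/(4\eta)}-1)$. Take $\eta$ to be a small constant multiple of $1/\log(1/\xi)$. By the bound on $|\varphi|$, the nodes with $|v|$ above a large constant multiple of $\log(1/\xi)$ contribute at most $\xi/2$.

For the remaining nodes, put $r_j=e^{j\eta}$, $t_j=(-1+\mathrm i)r_j$ and $c_j=(1-\mathrm i)\eta t_je^{t_j}/\pi$. Then $(1-\mathrm i)(x+t_j)=(1-\mathrm i)x+2\mathrm ir_j$, which gives the stated form. Finally, $\sum_j|c_j|=\frac{2\eta}{\pi}\sum_jr_je^{-r_j}=O(1)$. ∎
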